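# Kernel size, spatial correlations, and the limits of first-order learning in a convolutional teacher–student model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mori and Weber found that online stochastic gradient descent recovers a convolutional teacher from $\mathcal O(D)$ samples when the student has the correct kernel size $k$ and the feature dimension $D$ is large. We determine how small the prefactor can be made. We keep their error-function teacher, with large $k$, $P\ge k^2$ positions, and label-noise variance at most $P$. We allow any algorithm that reads the inputs through $o(D/\log^2D)$ matrix–vector products. For uncorrelated positions, the optimal number of samples is of order $k^2D$, even without noise, although $\mathcal O(kD)$ samples determine the teacher. For a class of stationary covariances with a regular decreasing spectrum, we obtain matching upper and lower bounds in terms of a single bottleneck frequency. A small uniform correlation $c$ lowers the optimum to order $k^2D/(1+ck)$. A power spectrum $|\theta|^{-\beta}$ with $0\le\beta<2/3$ gives order $k^{\max(1,\,2-3\beta)}D$. In this family, the optimum is proportional to the number of parameters exactly when $\beta\ge1/3$.

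## 1 Introduction

A convolutional kernel with $k$ taps and $D$ features per tap has $kD$ parameters, whatever the size of the image. One may hope to learn it from a comparable number of examples. Pooling makes this difficult: after summing over positions, the linear part of the output depends only on the sum of the taps. The nonlinear part must then be used to tell the taps apart.

Mori and Weber (2026) derived ordinary differential equations (ODEs) for online stochastic gradient descent (SGD) with such a teacher. Integrating them, they found that a student of matched kernel size needs $\mathcal O(D)$ samples. They did not determine how this number depends on $k$. As further directions, they proposed learning-rate schedules, multiple passes over the data, and correlations that decay with distance.

In this work, we determine up to constants what these changes can achieve. We optimize over all *first-order algorithms*, meaning those that access the inputs through $o(D/\log^2D)$ adaptive matrix–vector products. The answer is expressed through the power $s(\theta)$ of the inputs at spatial frequency $\theta$ and the total power $m(\theta)$ below that frequency:
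$$
n^*\asymp kD\,\Lambda,\qquad \Lambda=\sup_{1/k\le\theta\le\pi}\frac{1}{s(\theta)^2\,m(\theta)}. \tag{1}
$$

**Contributions.** All results concern the error-function teacher with orthogonal taps, in the limit $D\to\infty$ at fixed large $k$ and $P\ge k^2$. The spectrum is decreasing, bounded below, and regular in the sense of Section 2.

- No first-order algorithm recovers the teacher from fewer than a constant times $kD\Lambda$ samples (Result 3.1). This holds at every noise level, including zero, if each single frequency carries a small fraction of the power. It also bounds the ODEs of Mori and Weber under any bounded, piecewise continuous schedule (Result 3.4).
- Under a summability condition on the correlations, and for noise variance at most $P$, a multi-pass algorithm attains this bound with no logarithmic loss (Result 3.2). Under the same conditions, exhaustive search needs only $\mathcal O(kD)$ samples (Result 3.3).
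- For noise variance at most $P$, we evaluate Eq. (1) for a small uniform correlation (Result 4.1) and for power-law spectra with exponent below $2/3$ (Result 4.2). The second family has a transition at exponent $1/3$.

**Outline.** Section 2 defines the model and the algorithms. Section 3 states the general bounds, and Section 4 applies them. Section 5 lists limitations. The proofs are in the appendices.

### 1.1 Related works

**Learning convolutional teachers.** Du et al. (2018) obtained statistical rates proportional to the filter size, up to logarithms, for linear activations. Goel et al. (2018) gave polynomial guarantees for overlapping patches. Lahoti et al. (2024) separated architectures trained by equivariant algorithms. Waber et al. (2026) proved bounds, tight up to logarithms, for spherical online SGD on cyclic teachers with information exponent at least two. Their lower bounds concern that particular algorithm. Our activation has information exponent one, and we optimize over algorithms.

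**Limits of first-order methods.** Celentano et al. (2020) showed that Bayesian message passing is optimal among first-order methods with a bounded number of iterations; see also Montanari and Wu (2024). Troiani et al. (2025) developed this theory for sequence multi-index models, which contain our teacher after whitening. The principle that a finite-dimensional fixed-point equation governs first-order learning comes from these works, and Appendix A proves the version we need. Our contribution is to locate the threshold of this equation for the convolutional teacher, uniformly in $k$, $P$, and the spectrum.

**Computational gaps.** Large-width expansions predict a hard phase for fully connected committee machines (Schwarze, 1993; Aubin et al., 2018). Our uncorrelated case is a convolutional counterpart. The generative leap of Damian et al. (2025) determines the exponent of $D$ for a fixed link function. It does not give the dependence on $k$.

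**Structured inputs.** Input correlations or biases can accelerate feature learning (Mousavi-Hosseini et al., 2023; Bardone and Goldt, 2024; Cornacchia et al., 2025). Ricci et al. (2026) studied how SGD learns Fourier phases. Our upper bound combines the staircase idea (Abbe et al., 2023) with frequency marching, known from bispectrum inversion (see Bendory et al., 2018). To our knowledge, Eq. (1) and the transition at exponent $1/3$ are new.

## 2 Setup and notation

### 2.1 Data structure

An input is a centered Gaussian matrix $x=(x_0,\dots,x_{P-1})\in\mathbb R^{D\times P}$ with $\mathbb E[x_{p,a}x_{p',b}]=S_{p,p'}\delta_{a,b}$. Its label is
$$
y=f^\star(x)+\sigma\xi,\qquad f^\star(x)=\sum_{p=0}^{P-1}g(\lambda_p),\qquad \lambda_p=\sqrt{T/k}\,\sum_{l=0}^{k-1}u_l\cdot x_{p+l}.
$$
Here $g(t)=\operatorname{erf}(t/\sqrt2)$, $T>0$, $\xi\sim\mathcal N(0,1)$, and positions are taken modulo $P$. The matrix $U=(u_0,\dots,u_{k-1})$ is a uniformly random orthonormal frame. This is the teacher of Mori and Weber with $k_t=k$ and $w_l=\sqrt{TD}\,u_l$.

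We take $S$ circulant with unit diagonal. A hat denotes the eigenvalues of a circulant matrix, indexed by the frequencies $\phi\in(2\pi/P)\mathbb Z\cap(-\pi,\pi]$. The power below frequency $\theta$ is
$$
m(\theta)=\frac1P\sum_{|\phi|\le\theta}\hat S(\phi).
$$

Fix $A\ge1$. The positive constants $K$, $\kappa$, $k_0$, and $c_0$ depend only on $A$ and $T$, and the first two may change from line to line. **We assume throughout that $k\ge k_0$ and $P\ge k^2$.** Each result states which of the following conditions it uses.

- **(S1) Regular spectrum.** There is a nonincreasing $s:(0,\pi]\to[1,\infty)$, with $\theta^2s(\theta)$ nondecreasing, such that $s(|\phi|)/A\le\hat S(\phi)\le As(|\phi|)$ for $\phi\ne0$, and $\hat S(0)\ge s(2\pi/P)/A$.
- **(S2) Summability.** $S=S'+c\mathbf 1\mathbf 1^\top$ with $c\ge0$, $S'\succeq0$, and $\sum_d|S'_{0,d}|\,S_{0,d}^2\le A$.
- **(S3) No dominant mode, or noisy labels.** Either $\|S\|_{\rm op}\le c_0P$ or $\sigma^2\ge P$.

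Under (S1), we define $\Lambda$ by Eq. (1). We then have $S\succeq I/A$ and
$$
\kappa\,\theta s(\theta)\le m(\theta)\le1\qquad\text{for }1/k\le\theta\le\pi. \tag{2}
$$

### 2.2 Learning algorithms

We draw $n=\lfloor\alpha D\rfloor$ samples and collect the inputs in $X\in\mathbb R^{D\times nP}$. We let $D\to\infty$ with all other parameters fixed.

A **first-order algorithm** knows the labels and all model parameters except $U$. It adaptively requests $o(D/\log^2D)$ products $Xa$ or $X^\top v$, and it returns $o(D/\log^2D)$ vectors of $\mathbb R^D$. Its memory and computation are unrestricted.

For a network of bounded width, one gradient on any batch costs a bounded number of products. The class therefore includes $o(D/\log^2D)$ training steps of convolutional, locally connected, or fully connected students, with any loss, optimizer, and reuse of data.

For a student kernel $\hat w$, padded with zeros to $P$ taps, its alignment with the teacher is
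$$
\gamma(\hat w)=\max_{j}\frac{\sum_{l}\hat w_{j+l}\cdot u_l}{\sqrt k\,\|\hat w\|_F}.
$$
An algorithm **recovers** the teacher if $\gamma\ge0.99$ with probability tending to one. Let $\alpha^*$ be the infimum of the $\alpha$ at which some first-order algorithm does so.

## 3 Optimal sample complexity

### 3.1 A barrier at each frequency

**Result 3.1 (Lower bound).** *Assume (S1) and (S3). Let $1/k\le\theta\le1/100$ and*
$$
\alpha\le\frac{\kappa k}{s(\theta)^2m(\theta)}.
$$
*Let $\Pi$ project onto the span of the vectors returned by a first-order algorithm. With probability tending to one:*

*(i) $\|\Pi U\|_F^2\le6\theta k$, so every kernel with taps in this span has $\gamma\le\sqrt{6\theta}<1/4$;*

*(ii) every predictor $\hat y$ that depends on $x$ only through $\Pi x$ has $\mathbb E_x(f^\star-\hat y)^2\ge\kappa P$.*

*In particular, $\alpha^*\ge\kappa k\Lambda$.*

For $S=I$ we can take $\theta=1/k$. With $\kappa k^2D$ noiseless samples, the alignment is then still at most $\sqrt{6/k}$. A student that knows only the sum of the taps already reaches $\sqrt{1/k}$.

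### 3.2 Attaining the bound

**Result 3.2 (Matching algorithm).** *Assume (S1), (S2), and $\sigma^2\le P$. If $\alpha\ge Kk\Lambda$, a first-order algorithm recovers the teacher with a number of products independent of $D$. If (S3) also holds, then*
$$
\kappa k\Lambda\le\alpha^*\le Kk\Lambda.
$$

The following heuristic explains the form of $\Lambda$. Suppose that the kernel is known at frequencies below $\theta$. The known part of each preactivation has variance of order $m(\theta)$. It acts as a bias, which gives the odd activation a quadratic component of squared strength $m(\theta)$. This component couples known and unknown modes near frequency $\theta$, and each contributes a factor $s(\theta)$. The known band therefore grows once $\alpha s(\theta)^2m(\theta)/k$ is large. Learning has to cross every frequency, so the worst one sets the cost.

**Result 3.3 (Unrestricted estimation).** *Assume (S1), (S2), and $\sigma^2\le P$. If $\alpha\ge Kk$, an estimator with full access to the data recovers the teacher.*

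Since $D$ products reveal $X$, the budget in Result 3.1 cannot be raised to $D$ when $\Lambda$ is large and these conditions hold.

### 3.3 Consequence for online SGD

Single-sample SGD takes order $D$ steps, which exceeds our budget. Its limiting dynamics nevertheless obeys the same bound.

**Result 3.4 (Learning-rate schedules).** *Assume (S1) and (S3). Consider the ODEs of Mori and Weber (2026, Result 3.1), started from the limit of their random initialization. Take any student kernel size $k\le k_s\le P$ and any bounded, piecewise continuous learning rate $\eta(\alpha)$. For all $\alpha\le\kappa k\Lambda$, both students have generalization error at least $\kappa P$, and the convolutional student has $\gamma\le1/4$.*

For $S=I$, the $\mathcal O(1)$ specialization time in their Result 3.3(i) is thus at least $\kappa k^2$.

## 4 Effect of spatial correlations

### 4.1 Uniform correlations

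**Result 4.1 (Compound-symmetric covariance).** *Let $S=(1-c)I+c\mathbf 1\mathbf 1^\top$ with $0\le c\le1/2$, and let $\sigma^2\le P$. Suppose that $c\le c_0/2$ or $\sigma^2=P$. Then, with constants depending only on $T$,*
$$
\alpha^*\asymp\frac{k^2}{1+ck}.
$$

Mori and Weber showed that $c$ raises the noise floor of the convolutional student at a fixed learning rate. Result 4.1 shows that it also lowers the optimal number of samples. This gain starts at correlations as weak as $1/k$.

### 4.2 Decaying correlations

**Result 4.2 (Power-law spectrum).** *Let $\hat S(\phi)\propto\max(|\phi|,2\pi/P)^{-\beta}$ with $0\le\beta<2/3$, and let $\sigma^2\le P$. Then, with constants depending only on $T$ and $\beta$,*
$$
\alpha^*\asymp\begin{cases}k^{2-3\beta},&\beta\le1/3,\\ k,&\beta\ge1/3.\end{cases}
$$

For $\beta<1/3$, the bottleneck is the lowest frequency that the kernel resolves, $\theta=1/k$. For $\beta>1/3$, it moves to frequencies of order one, and the cost is proportional to the number of parameters.

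## 5 Conclusions

For uncorrelated positions and large $k$, the linear sample complexity found by Mori and Weber carries a factor $k^2$ that no first-order algorithm removes. Spatial correlations can reduce this factor to $k$. Under (S1)–(S3) and $\sigma^2\le P$, Eq. (1) gives the order of the reduction.

Several questions remain open. Our lower bound does not cover all polynomial-time algorithms, and we have not treated $P<k^2$. For $\beta\ge2/3$, condition (S2) does not hold uniformly in $P$, and we have no matching upper bound. Finally, our algorithm reuses its data. We do not know whether online SGD with an optimized schedule attains the same rate.

## A Reduction to a Fisher matrix

Write each input as $x=zS^{1/2}$ with $z$ standard Gaussian. Products with $X$ and with the whitened matrix $Z$ are interchangeable. In this appendix, the label may be drawn from any fixed law given $\mu=U^\top z\in\mathbb R^{k\times P}$. Implicit constants may depend on everything except $D$.

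For $0\preceq q\prec I$, split $\mu=\omega+\mu^\perp$ into independent centered Gaussian matrices, whose columns are i.i.d. with covariances $q$ and $I-q$. Define
$$
H=(I-q)^{-1}\mu^\perp,\qquad \bar H=\mathbb E[H\mid y,\omega],\qquad J(q)=\mathbb E[\bar H\bar H^\top],\qquad \Gamma(q)=q(I-q)^{-1}.
$$

**Lemma A.1.**

*(i) Suppose that $b_0:=\alpha\sup\{\operatorname{tr}J(q):\operatorname{tr}\Gamma(q)\le b\}<b$. Then every first-order algorithm has $\|\Pi U\|_F^2\le b$ with probability tending to one.*

*(ii) Suppose that $y$ is real, with a density and finite variance, and that $\sup_q\operatorname{tr}J(q)<\infty$. For every $\delta>0$ there is a $q$ with $\Gamma(q)+\delta I\succeq\alpha J(q)$ and the following property. An algorithm using $\mathcal O(1)$ products returns $\hat U$ such that $\hat U^\top\hat U=q$ and $U^\top\hat U\to q$ in probability.*

The query model is that of Simchowitz et al. (2018). We use Gaussian conditioning as in Bolthausen (2014), a rotation argument related to Chewi et al. (2023), and orthogonalized iterations as in Montanari and Wu (2024).

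### A.1 Canonical algorithms

A *canonical* algorithm adaptively chooses orthonormal vectors $a_1,a_2,\dots$. Let $v_1,v_2,\dots$ be the Gram–Schmidt sequence of $Za_1,Za_2,\dots$. At step $t$ the algorithm is told $\zeta_t=Z^\top v_t$.

It suffices to prove (i) for the span of the $v_t$. To see this, take a general algorithm, count its output vectors as queries, and let $t_{\max}=o(D/\log^2D)$ bound the total. Append $t_{\max}$ unlabeled Gaussian samples to $Z$. We run the algorithm on the instance $(OU,OZ)$, revealing an independent Haar rotation $O$ only as needed.

- For a query $OZa$, orthonormalize $a$ against the earlier $a_j$ to obtain $a_t$. Draw $Ov_t$ uniformly among the unit vectors orthogonal to the earlier images. The answer is $\sum_j(\zeta_j\cdot a)Ov_j$.
- For a query $(OZ)^\top v$, let $v'$ be the normalized component of $v$ orthogonal to the earlier images. Let $a_t$ select an unused appended column. Given $U$, the labeled data, and the past, $v_t$ is then uniform among the unit vectors orthogonal to $v_1,\dots,v_{t-1}$. Set $Ov_t=v'$. The answer is a known combination of the $\zeta_j$, restricted to the labeled samples.

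A query with no new component needs no step. These rules are the conditional laws of a Haar matrix, and $(OU,OZ)$ has the law of the original instance. The output lies in $O\operatorname{span}(v_t)$, as required. From now on we fix the internal randomness of the algorithm.

### A.2 Law of the answers

Condition on $U$ and choose coordinates in which $Z=\binom{\mu}{W}$. Here $\mu$ collects the blocks $\mu_i$ of all samples, and $W$ is standard Gaussian and independent of $(\mu,y)$.

Let $o_t$ be the Gram–Schmidt sequence of the $Wa_t$, with normalizing lengths $\chi_t$. The first $t-1$ answers are determined by $\mu$, $y$, and $(Wa_j,W^\top o_j)_{j<t}$. Given these variables, $W$ is still standard Gaussian between the orthogonal complements of $a_{<t}$ and $o_{<t}$. Hence $\chi_t^2$ is chi-squared with $D-k-t+1$ degrees of freedom, and
$$
W^\top o_t=\chi_ta_t+\Pi_t^\perp G_t,
$$
where $\Pi_t^\perp$ projects off $a_1,\dots,a_t$. After adding independent coordinates along $a_{\le t}$, the vector $G_t$ is standard Gaussian. All the $\chi_t$ and $G_t$ are independent of one another and of $(\mu,y)$.

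Define
$$
H_0=\mu,\qquad \rho_t=H_{t-1}a_t/\chi_t,\qquad H_t=H_{t-1}-\rho_tG_t^\top. \tag{3}
$$
For $a\perp a_{\le t}$, let $W_t$ denote $W$ projected off $o_{\le t}$. Then
$$
Za-\sum_{j\le t}(G_j\cdot a)(\rho_j,o_j)=(H_ta,\,W_ta).
$$
Taking $a=a_{t+1}$ shows by induction that $v_1,\dots,v_t$ span the same space as $(\rho_j,o_j)_{j\le t}$. Set $r_j=U^\top v_j$ and $q_t=\sum_{j\le t}r_jr_j^\top$. It follows that
$$
\Gamma_t:=\Gamma(q_t)=\sum_{j\le t}\rho_j\rho_j^\top.
$$

Let $(h,w)$ and $(h',w')$ satisfy $w,w'\perp o_{\le t}$. After projection off this space, their inner product is $h^\top(I-q_t)h'+w\cdot w'$. With $\nu_t^2=1+\rho_t^\top(I-q_{t-1})\rho_t$, we obtain $r_t=(I-q_{t-1})\rho_t/\nu_t$ and
$$
\zeta_t=N_ta_t+\Pi_t^\perp Y_t,\qquad N_t=\chi_t\nu_t,\qquad Y_t=\frac{H_{t-1}^\top(I-q_{t-1})\rho_t+G_t}{\nu_t}. \tag{4}
$$

Column by column, $Y_1,\dots,Y_t$ are the coordinates of $(\mu,G_1,\dots,G_t)\in\mathbb R^{k+t}$ along the Gram–Schmidt sequence of the vectors $(\rho_j,\,j\text{th unit vector})$. Projecting off their span gives the identity
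$$
(I-q_t)H_t=\mu-\sum_{j\le t}r_jY_j^\top. \tag{5}
$$

For a deterministic sequence $\rho$, define $H^\rho_t$ and $Y^\rho_t$ by the same linear formulas. The samples are then independent, and in each of them $\omega=\sum_jr_j(Y_j^\rho)^\top$ and $H_t^\rho$ have the law used to define $J(q_t)$. Moreover, $H_t^\rho$ is independent of $Y^\rho_{\le t}$. Therefore $\mathbb E[H_t^\rho\mid y,Y^\rho_{\le t}]=\bar H$ in each labeled sample.

### A.3 Proof of part (i)

Fix $b_0<b_1<b_2<b$, and let $t_*$ be the first step with $\operatorname{tr}\Gamma_t>b_2$. Write $\mathsf A_t=(a_1,\dots,a_t)$. We claim that, with probability tending to one,
$$
\|H_{t-1}\mathsf A_t\|_F^2\le b_1D\qquad\text{for all }t\le\min(t_*,t_{\max}). \tag{6}
$$

**The claim implies (i).** By Eq. (3), for $j\le t$,
$$
\chi_j\rho_j=H_{t-1}a_j+\sum_{i=j}^{t-1}\rho_i\,(G_i\cdot a_j).
$$
The numbers $G_i\cdot a_j$ with $j\le i\le t_{\max}$ are independent standard Gaussians. With probability tending to one, their triangular matrix has operator norm $o(\sqrt D)$, and $\chi_j=(1+o(1))\sqrt D$ uniformly in $j$. If $t_*\le t_{\max}$, Eq. (6) and $\operatorname{tr}\Gamma_{t_*-1}\le b$ would give $\operatorname{tr}\Gamma_{t_*}\le b_1+o(1)$. This is a contradiction. Since $q\preceq\Gamma(q)$, part (i) follows.

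**Rounding.** The variables $\mu$, $y$, and $(N_j,Y_j)_{j<t}$ determine $a_t$, $\rho_{<t}$, $H_{t-1}$, and
$$
d_t=a_t^\top H_{t-1}^\top(I-q_{t-1})H_{t-1}a_t.
$$
The next pair is generated in two steps. First, $N_t^2=\chi_t^2+d_t$, which determines $\rho_t=H_{t-1}a_t/(N_t^2-d_t)^{1/2}$. Second, by Eqs. (4) and (5), $Y_t$ is Gaussian with mean $(\mu-\sum_{j<t}r_jY_j^\top)^\top\rho_t/\nu_t$ and covariance $\nu_t^{-2}I$.

We stop the process when $\operatorname{tr}\Gamma_t>b_2$, or when one of $\|\mu\|_F$, $N_t$, $|Y_t|$ exceeds $D$. The probability of stopping for the second reason before step $t_*$ is $o(1)$.

Now modify the two sampling steps, keeping the maps above that compute $\rho_t$ and $H_t$ from the history. In the first step, round $d_t$ upward to a grid of mesh $D^{-C}$. In the second, round the entries of $\rho_{\le t}$ to this grid, also inside $r_j$ and $\nu_t$.

Before stopping, the Gaussian mean and variance are Lipschitz in $\rho_{\le t}$, with constants polynomial in $D$. The variance is at least $1/(1+b)$. The chi-squared density is bounded and unimodal. Each step therefore changes by at most $D^{-C}\operatorname{poly}(D)$ in total variation, and for large $C$ the whole process changes by $o(1)$.

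In the modified process, $Y_j=Y_j^{\tilde\rho}$ and $N_j^2=\chi_j^2+\tilde d_j$ for $j<t$, where $(\tilde\rho,\tilde d)$ is the rounded sequence. There are $\exp\mathcal O(t_{\max}\log D)$ possible sequences, all with $\sum_j|\tilde\rho_j|^2\le b$. By Eq. (5), $\|H_{t-1}-H_{t-1}^{\tilde\rho}\|_F=o(1)$.

**A fixed sequence.** Fix $t$ and $(\tilde\rho,\tilde d)$, with overlap $q$. Let $\mathcal G$ be generated by $y$, $Y^{\tilde\rho}_{<t}$, and $\chi_{<t}$. The resulting $\mathsf A_t$ is $\mathcal G$-measurable, and the blocks $\mu_i$ are independent given $\mathcal G$.

Let $\mu'$ be obtained by setting to zero each block of norm above $C'\sqrt{\log D}$. For large $C'$, we have $\mu'=\mu$ with probability tending to one. This event does not depend on the sequence, and on it
$$
H_{t-1}^{\tilde\rho}=(I-q)^{-1}\big(\mathbb E[\mu'\mid\mathcal G]-\omega\big)+(I-q)^{-1}\big(\mu'-\mathbb E[\mu'\mid\mathcal G]\big),
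$$
with $\|(I-q)^{-1}\|_{\rm op}\le1+b$. Fix $\epsilon>0$.

The first term has independent blocks with uniformly sub-Gaussian norms, and its expected squared norm is at most $b_0D+o(D)$. By Bernstein's inequality, its squared norm exceeds $(b_0+\epsilon)D$ with probability $e^{-\Omega(D)}$.

For the second term, take $B\in\mathbb R^{k\times t}$ with $\|B\|_F=1$, so that $\|B\mathsf A_t^\top\|_F=1$. By Hoeffding's inequality given $\mathcal G$, the inner product of this term with $B\mathsf A_t^\top$ exceeds $\epsilon\sqrt D$ with probability $e^{-\Omega(D/\log D)}$. A $1/2$-net of such $B$ has at most $5^{kt}$ elements.

Since $t_{\max}\log D=o(D/\log D)$, we can take a union bound over the net, the sequences, and $t$. For small $\epsilon$, this proves Eq. (6). ∎

### A.4 Proof of part (ii)

We first design a deterministic sequence $\rho$, using the law of a single sample. Choose Lipschitz functions $f_t(y,Y^\rho_{<t})\in\mathbb R^P$, orthonormal in $L^2$, and set
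$$
\rho_t=\sqrt\alpha\,\mathbb E[H^\rho_{t-1}f_t].
$$
At each step, make $|\rho_t|$ at least half of its supremum over all unit functions of $(y,Y^\rho_{<t})$ orthogonal to $f_{<t}$. This is possible because Lipschitz functions are dense in that orthogonal complement.

Since $G_i$ is independent of $f_j$ for $i\ge j$, we have $\sqrt\alpha\,\mathbb E[H_t^\rho f_j]=\rho_j$ for all $j\le t$. Decomposing the rows of $\bar H$ along $f_1,\dots,f_t$ and their orthogonal complement gives
$$
0\preceq\alpha J(q_t)-\Gamma_t\preceq4|\rho_{t+1}|^2I.
$$
The left inequality bounds $\sum_j|\rho_j|^2$. Hence $4|\rho_{t+1}|^2\le\delta$ at some finite $t$, and we take $q=q_t$.

The algorithm maintains vectors $\hat Y_j$ with $|\hat Y_j-Y_j^\rho|=o(\sqrt D)$ in probability. At step $j$, it evaluates $n^{-1/2}f_j$ on each sample, using $\hat Y_{<j}$, and orthonormalizes the result to obtain $a_j$. Two products then give $v_j$ and $\zeta_j$.

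By the Lipschitz property and the law of large numbers, $a_j$ is within $o(1)$ of the vector $n^{-1/2}f_j$ evaluated with $Y^\rho_{<j}$. By Eq. (3), the realized $\rho_j$ converges to the designed one. The realized $Y_j$ is therefore within $o(\sqrt D)$ of $Y_j^\rho$.

By Eq. (4), the algorithm sees $Y_j$ except along $a_1,\dots,a_j$. The missing coordinates are $Y_j\cdot a_i=\sqrt n\,(\mathbb E[Y_j^\rho\cdot f_i]+o(1))$. Inserting these deterministic values defines $\hat Y_j$ and closes the induction. Finally, the algorithm returns $\hat U=\sum_{j\le t}v_jr_j^\top$, using the designed $r_j$. ∎

## B Fourier description of the teacher

Let $e_\phi=k^{-1/2}(e^{il\phi})_{l<k}$. For $0\preceq q\preceq I$, let $\Omega$ be the $P\times P$ circulant matrix with
$$
\hat\Omega(\phi)=e_\phi^*q\,e_\phi\in[0,1],\qquad\text{so that}\qquad\frac1P\sum_\phi\hat\Omega(\phi)=\frac{\operatorname{tr}q}{k}.
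$$
The splitting $\mu=\omega+\mu^\perp$ induces a splitting $\lambda=\lambda^\parallel+\lambda^\perp$ into independent Gaussian vectors. Their covariances are
$$
\Sigma=TS\Omega,\qquad C=TS(I-\Omega).
$$

Let $\tau$ be the cyclic shift. For $a\in\mathbb R^k$, set $M_a=\sqrt{T/k}\sum_la_l\tau^lS^{1/2}$. Adding $ab^\top$ to $\mu$ adds $M_ab$ to $\lambda$, and $M_aM_a^\top$ has eigenvalues $T\hat S(\phi)|e_\phi^*a|^2$. For $\Phi(y,\omega)\in\mathbb R^P$ smooth in $y$ and of polynomial growth, Gaussian integration by parts gives
$$
\mathbb E[a^\top\bar H\Phi]=\mathbb E[g'(\lambda)^\top M_a\,\partial_y\Phi]. \tag{7}
$$
Here $g'$ acts entrywise. Below, $\circ$ denotes the entrywise product. We also have $\mathbb Eg''(\lambda_p)=0$ and
$$
g_1:=\mathbb Eg'(\lambda_p)=\sqrt{2/\pi}\,(1+T)^{-1/2},\qquad g_3:=\mathbb Eg'''(\lambda_p)=-\sqrt{2/\pi}\,(1+T)^{-3/2}.
$$

We use two standard inequalities for a function $F$ of a standard Gaussian vector, with values in a Euclidean space.

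- **Poincaré inequality** (Pisier, 1986): $\|F-\mathbb EF\|_r\le K_r\big\|\,\|\nabla F\|_{\rm HS}\big\|_r$, where $K_r$ depends only on $r$.
- **Hypercontractivity:** $\|F\|_4\le3^{j/2}\|F\|_2$ if $F$ is a polynomial of degree $j$.

## C Proof of the lower bound

### C.1 Smoothness of the label distribution

Even without noise, the sum over positions smooths the label on the scale $\sqrt P$. We show this with the integration by parts of Malliavin calculus.

**Lemma C.1.** *Assume (S1), (S3), and $\operatorname{tr}q\le k/4$. Let $j\in\{1,2\}$. Let $B(\lambda^\parallel,\lambda^\perp)\in\mathbb R^P$ be smooth in $\lambda^\perp$, with derivatives of orders $0,\dots,j$ bounded in operator norm by $b(\lambda^\parallel)$. For every $\Phi(y,\lambda^\parallel)$ that is bounded together with its $y$-derivatives,*
$$
|\mathbb E[B\cdot\partial_y^j\Phi]|\le KP^{-j/2}\|b\|_4\|\Phi\|_2.
$$

*Proof.* If $\sigma^2\ge P$, integrate by parts $j$ times in the label noise. Suppose instead that $\|S\|_{\rm op}\le c_0P$.

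Split both $\lambda^\parallel$ and $\lambda^\perp$ into independent parts according to $S=I/A+(S-I/A)$. This gives $\lambda=\lambda^0+\lambda^1$, where $\lambda^0\sim\mathcal N(0,TI/A)$ is independent of $\lambda^1$. The part of $\lambda^\perp$ belonging to $\lambda^0$ is $C_0^{1/2}\xi'$, with $C_0=(T/A)(I-\Omega)$ and $\xi'$ standard Gaussian. We differentiate only in $\xi'$. Set
$$
F=\frac{\nabla y}{\sqrt P}=\frac{C_0^{1/2}g'(\lambda)}{\sqrt P},\qquad \Delta=|F|^2,\qquad \Theta=\xi'\cdot F-\operatorname{div}F.
$$
Since $F\cdot\nabla\Phi=\sqrt P\,\Delta\,\partial_y\Phi$, integration by parts gives
$$
\mathbb E[B\cdot\partial_y\Phi]=P^{-1/2}\,\mathbb E[\mathcal DB\cdot\Phi],\qquad \mathcal DB=\Theta B/\Delta-F\cdot\nabla(B/\Delta). \tag{8}
$$

We have $|F|\le K$ and $|\nabla\operatorname{div}F|\le K$. The first two derivatives of $F$ have operator norm at most $K/\sqrt P$. Thus $|\nabla\Theta|\le K(1+|\xi'|/\sqrt P)$. Since $\Theta$ is centered in $\xi'$, the Poincaré inequality bounds each of its moments. For $j\le2$, the product rule gives
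$$
|\mathcal D^jB|\le Kb\,\big(1+|\Theta|+|\xi'|/\sqrt P\big)^2(1+1/\Delta)^4.
$$
By Hölder's inequality, it remains to prove $\mathbb E\Delta^{-32}\le K$. This bound also justifies applying Eq. (8) twice, by inserting a cutoff near $\Delta=0$ and removing it by dominated convergence.

Since $\operatorname{tr}\Omega\le P/4$, the eigenvalues of $\Omega$ that are at most $1/2$ span a space of dimension $d\ge P/2$. Let the rows of $V\in\mathbb R^{d\times P}$ be an orthonormal basis of this space. Then $\Delta\ge\kappa|Vg'(\lambda)|^2/d$.

By the Cauchy–Binet formula, some columns $p_1,\dots,p_d$ of $V$ have squared determinant at least $2^{-P}$. Rotate the rows so that this submatrix is lower triangular. The arithmetic–geometric mean inequality gives
$$
\Delta\ge\kappa\prod_{i=1}^d|g'(\lambda_{p_i})-t_i|^{2/d}, \tag{9}
$$
where $t_i$ depends only on the coordinates of $\lambda$ outside $\{p_i,\dots,p_d\}$.

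Given $\lambda^1$, the coordinates of $\lambda$ are independent Gaussians of variance $T/A$. For real $t$ and $a$,
$$
|e^{-t^2/2}-e^{-a/2}|\ge\tfrac14e^{-t^2/2}\min(1,|t^2-a|),\qquad |t^2-a|\ge\big(|t|-\sqrt{\max(a,0)}\big)^2.
$$
Nonpositive values of $t_i$ satisfy $|g'-t_i|\ge g'$. By Cauchy–Schwarz, there is therefore $\epsilon=\epsilon(A,T)>0$ with
$$
\sup_t\mathbb E\big[|g'(\lambda_p)-t|^{-\epsilon}\,\big|\,\lambda^1\big]\le Ke^{K(\lambda_p^1)^2}.
$$
For large $k_0$, we have $64/d\le\epsilon$. Raise Eq. (9) to the power $-32$ and integrate over $\lambda_{p_d},\dots,\lambda_{p_1}$ in turn, using Jensen's inequality at each step. This yields
$$
\mathbb E[\Delta^{-32}\mid\lambda^1]\le K\exp(K|\lambda^1|^2/P).
$$
The covariance of $\lambda^1/\sqrt P$ has trace at most $T$ and operator norm at most $Tc_0$. The right-hand side thus has bounded expectation when $c_0$ is small. ∎

### C.2 Revealing the low frequencies

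Fix $\theta\in[1/k,1/100]$. Write $s=s(\theta)$, $m=m(\theta)$, and $L=\lfloor1/\theta\rfloor$. Divide the taps into at most $2k/L$ intervals of length at most $L$. Let $E\subset\mathbb R^k$ be the space of sequences that are affine on each interval, so that $\dim E\le4k/L$.

We give the algorithm $Ua$ and $Z^\top Ua$ for all $a\in E$. What remains is an instance of Appendix A in dimension $D-\dim E$. Its unknown frame is indexed by $E^\perp$, and its labels include the revealed fields. Let $J'$ be its Fisher matrix. An overlap $q'$ in this instance corresponds to $q=I_E\oplus q'$.

We apply Lemma A.1(i) with $b=k/L$. If $\operatorname{tr}\Gamma(q')\le b$, then
$$
\operatorname{tr}q\le5k/L\le6\theta k. \tag{10}
$$
We will show that every such $q'$ satisfies
$$
\operatorname{tr}J'(q')\le K\theta s^2m. \tag{11}
$$
Since $b\ge\theta k$, the lemma then applies whenever $\alpha\le\kappa k/(s^2m)$. It gives $\|\Pi U\|_F^2\le\dim E+b\le6\theta k$. The bound on $\gamma$ follows by Cauchy–Schwarz, which proves Result 3.1(i).

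### C.3 Bound on the Fisher matrix

Let $C_E=\sum_aM_aM_a^\top$, summed over an orthonormal basis of $E^\perp$. Then $C\preceq C_E$, and $\hat C_E(\phi)=T\hat S(\phi)\operatorname{dist}(e_\phi,E+iE)^2$.

Put $\psi(\phi)=\min(1,\phi^2/\theta^2)$. A first-order Taylor expansion on each interval bounds the distance by $\psi(\phi)$. Together with (S1), this gives
$$
\hat S\psi\le As,\qquad \hat C_E\le TAs\,\psi. \tag{12}
$$

By duality and Eq. (7), $\sqrt{\operatorname{tr}J'}$ is the supremum of $\mathbb E[g'(\lambda)\cdot\partial_y\sum_aM_a\Phi_a]$ over families with $\sum_a\|\Phi_a\|_2^2\le1$. We may take the $\Phi_a$ to be functions of $(y,\lambda^\parallel)$, since $\bar H$ is one. By density, we may take them bounded together with their $y$-derivatives. The polar decomposition gives $\sum_aM_a\Phi_a=C_E^{1/2}\Phi$ with $\|\Phi\|_2\le1$.

Let $\lambda'$ be an independent copy of $\lambda_p^\perp$, and define
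$$
h(t)=\mathbb Eg'(t+\lambda'),\qquad \tilde g_p=\int_0^1\mathbb E_{\lambda'}\,g''\big(\lambda_p^\parallel+t\lambda_p^\perp+\sqrt{1-t^2}\,\lambda'\big)\,dt.
$$
The Gaussian covariance identity, applied given $\lambda^\parallel$, yields
$$
\mathbb E[C_E^{1/2}g'(\lambda)\cdot\partial_y\Phi]=\mathbb E[B_1\cdot\partial_y\Phi]+\mathbb E[B_2\cdot\partial_y^2\Phi],
$$
where
$$
B_1=C_E^{1/2}h(\lambda^\parallel),\qquad B_2=C_E^{1/2}\big(\tilde g\circ Cg'(\lambda)\big).
$$

**Second term.** By Eq. (12), $\|C\|_{\rm op}\le\|C_E\|_{\rm op}\le Ks$. All derivatives of $g$ are bounded. Hence $B_2$ and its first two derivatives have norm at most $Ks^{3/2}\sqrt P$. By Lemma C.1, this term is at most $K(s^3/P)^{1/2}$.

**First term.** We use
$$
\psi(\phi)\le\frac KL\sum_{d=1}^L|1-e^{id\phi}|^2.
$$
For $|\phi|\le\pi/L$, this follows from $|\sin(d\phi/2)|\ge d|\phi|/\pi$. For larger $|\phi|$, it follows from $\sum_{d\le L}\cos(d\phi)\le\pi/(2|\phi|)\le L/2$. With Eq. (12), we obtain
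$$
|B_1|^2\le\frac{Ks}L\sum_{d=1}^L\sum_p\big(h(\lambda_p^\parallel)-h(\lambda_{p+d}^\parallel)\big)^2.
$$
Because $g$ is odd, $h$ is even. Its second derivative is bounded, so
$$
|h(t)-h(t')|\le K|t-t'|\,(|t|+|t'|).
$$
Equations (2), (10), and (12) give, for $d\le L$,
$$
\mathbb E(\lambda_p^\parallel)^2=\frac TP\sum_\phi\hat S\hat\Omega\le T(m+6A\theta s)\le Km,
$$
$$
\mathbb E(\lambda_p^\parallel-\lambda_{p+d}^\parallel)^2\le\frac{4T}P\sum_\phi\hat S\psi\hat\Omega\le K\theta s.
$$
The triangle inequality, Hölder's inequality, and Gaussian moments now give $\|B_1\|_4^2\le KP\theta s^2m$. Since $B_1$ does not depend on $\lambda^\perp$, Lemma C.1 bounds this term by $K(\theta s^2m)^{1/2}$.

Finally, $1/P\le\theta^2$ and $\theta s\le Km$, so $s^3/P\le K\theta s^2m$. This proves Eq. (11).

### C.4 Prediction error and the bottleneck frequency

For Result 3.1(ii), take $q=U^\top\Pi U$ and $\epsilon=\operatorname{tr}q/k\le0.06$. The best predictor is $\mathbb E[f^\star\mid\Pi x]$. The degree-three Hermite component of its residual has squared norm
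$$
\frac{g_3^2}6\,\mathbf 1^\top\big[(\Sigma+C)^{\circ3}-\Sigma^{\circ3}\big]\mathbf 1\ \ge\ \kappa\,\mathbf 1^\top(I-\Omega)^{\circ3}\mathbf 1\ \ge\ \kappa P\big[(1-\epsilon)^3-\epsilon^2\big].
$$
The first inequality uses the Schur product theorem and $C\succeq(T/A)(I-\Omega)$. The second uses $|\Omega_{p,p'}|\le\Omega_{p,p}=\epsilon$ and $\sum_{p'}\Omega_{p,p'}^2\le\epsilon$.

By Eq. (2), $s^2m\ge\kappa$ on $[1/100,\pi]$, while $s^2m\le K$ at $1/100$. Restricting the supremum in Eq. (1) to $\theta\le1/100$ therefore changes it by at most a constant factor. Hence $\alpha^*\ge\kappa k\Lambda$. ∎

## D Proofs of the upper bounds

Add independent noise to the labels so that $\sigma^2=P$. Integrating by parts in this noise in Eq. (7) shows that $J$ is bounded uniformly in $q$. Apply Lemma A.1(ii) with $\delta=1/500$. Since $I+\Gamma(q)\succeq(1-\delta)(I+\alpha J)$, the resulting overlap satisfies
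$$
I-q\preceq(1-\delta)^{-1}(I+\alpha J)^{-1}\preceq(I+\alpha J)^{-1}+2\delta I, \tag{13}
$$
where $J=J(q)$. By Cauchy–Schwarz, every test function in Eq. (7) gives
$$
a^\top Ja\ge\frac{\big(\mathbb E[g'(\lambda)^\top M_a\partial_y\Phi]\big)^2}{\mathbb E|\Phi|^2}. \tag{14}
$$

### D.1 The zero frequency

Let $\bar y(\omega)=\mathbb E[y\mid\omega]$ and $v=\|y-\bar y\|_4^2/P$. We show that $\alpha\ge K$ implies
$$
v\le K,\qquad \alpha J\succeq e_0e_0^\top. \tag{15}
$$

Put $F=C^{1/2}g'(\lambda)$. The Poincaré inequality given $\omega$ yields $v\le K(1+\|F\|_4^2/P)$. Now regard $F$ as a function of the standard Gaussian vector $(TS)^{-1/2}\lambda$. Then
$$
|\mathbb EF|^2=g_1^2P\hat C(0),\qquad \mathbb E\nabla F=0,\qquad \|\nabla^2F\|_{\rm HS}^2\le KP\,\|C\circ S\circ S\|_{\rm op}.
$$
We have $C\preceq TS'+\hat C(0)\mathbf 1\mathbf 1^\top/P$. The Schur product theorem and (S2) therefore bound the last operator norm by $TA+\hat C(0)$. Two applications of the Poincaré inequality give
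$$
v\le K\big(1+\hat C(0)\big).
$$

Taking $\Phi=(y-\bar y)\mathbf 1$ in Eq. (14) gives $J\succeq g_1^2T\hat S(0)\,e_0e_0^\top/v$. By the first inequality of Eq. (13),
$$
\hat C(0)=T\hat S(0)\,e_0^\top(I-q)e_0\le\frac{2v}{g_1^2\alpha}.
$$
Thus $v\le K+Kv/\alpha$. This proves Eq. (15), since $\hat S(0)\ge1/A$.

### D.2 Frequency marching: proof of Result 3.2

Let $\alpha\ge Kk\Lambda$. Since $\Lambda\ge\kappa$, Eq. (15) applies. Take $\Phi=(y-\bar y)M_a^\top\varphi$ in Eq. (14), with $\varphi_p=(\lambda_p^\parallel)^2-\Sigma_{p,p}$. Write $t_a=\operatorname{tr}(M_aM_a^\top\Sigma^{\circ2})$.

Since $\mathbb E[g'(\lambda_p)\varphi_{p'}]=g_3\Sigma_{p,p'}^2$, the numerator is $g_3^2t_a^2$. Since $\mathbb E|M_a^\top\varphi|^2=2t_a$, Cauchy–Schwarz and hypercontractivity bound the denominator by $18Pv\,t_a$. Hence $a^\top Ja\ge\kappa t_a/P$. In Fourier variables, this reads
$$
\alpha J\succeq\mathcal T(f),\qquad \mathcal T(f):=\frac kP\sum_\phi f(\phi)\,e_\phi e_\phi^*,
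$$
where
$$
f(\phi)=\frac{\kappa\alpha}k\,\hat S(\phi)\,\frac1P\sum_{\phi'}(\hat S\hat\Omega)(\phi')\,(\hat S\hat\Omega)(\phi-\phi').
$$

The matrix $\mathcal T(f)$ is a $k\times k$ principal block of the circulant matrix with eigenvalues $f$. The inverse of a principal block of a positive definite matrix is dominated by the same block of the inverse. Therefore $\mathcal T(1+f)^{-1}\preceq\mathcal T(1/(1+f))$, and Eq. (13) gives
$$
q\succeq\mathcal T\Big(\frac f{1+f}\Big)-2\delta I. \tag{16}
$$

Call $\theta\in[1/k,\pi]$ *learned* if $\hat\Omega(\phi)\ge1/25$ for all $|\phi|\le\theta$. We use the bound
$$
|e_\phi^*e_{\phi'}|^2\ge\sin^2 1>0.7\qquad\text{for }|\phi-\phi'|\le2/k.
$$
By Eqs. (13) and (15), $q\succeq\frac12e_0e_0^\top-2\delta I$. Hence $\theta=1/k$ is learned.

Suppose that $\theta$ is learned, and let $0\le\phi\le\theta$. In the definition of $f$, keep only $0\le\phi'\le\theta$, so that $|\phi-\phi'|\le\theta$. By (S1),
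$$
f(\phi)\ge\frac{\kappa\alpha}k\,s(\theta)^2m(\theta)\ge\frac{\kappa\alpha}{k\Lambda}\ge200. \tag{17}
$$
Since $f$ is even, this holds for all $|\phi|\le\theta$.

Now let $|\phi|\le\min(\theta+1/k,\pi)$. The points of $[-\theta,\theta]$ within $2/k$ of $\phi$ include an interval of length $1/k$. Because $P/k\ge k\ge100$, this interval contains at least $P/(7k)$ frequencies. Equation (16) yields
$$
\hat\Omega(\phi)\ge\tfrac17\cdot\tfrac12\cdot0.7-2\delta>\tfrac1{25}.
$$
Thus $\min(\theta+1/k,\pi)$ is learned.

By induction, $\pi$ is learned, and Eq. (17) holds at every frequency. Equation (16) then gives $q\succeq0.99I$. The kernel $\hat U$ has limiting alignment at least $\sqrt{\operatorname{tr}q/k}>0.99$. ∎

### D.3 Exhaustive search: proof of Result 3.3

Use $KD$ samples to run the algorithm above. By Eq. (15), the predictor $\hat y(x)=\bar y(\hat U^\top z)$ satisfies $\|y-\hat y\|_4\le K\sqrt P$ on fresh data, with probability tending to one. Here we used that $\bar y$ is bounded and continuous.

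For an orthonormal frame $V=(v_0,\dots,v_{k-1})$, let $\ell_p^V=k^{-1/2}\sum_lv_l\cdot z_{p+l}$. These variables are independent standard Gaussians, and $\lambda=(TS)^{1/2}\ell^U$. Put $R_d=\mathbb E[\ell_d^U\ell_0^V]$. Then $\sum_dR_d^2\le1$ and $\gamma(V)=\max_dR_d$.

Set $t=S^{-1/2}\ell^V$ and
$$
\Psi_V=\frac1P\sum_p\big(t_p^3-3\,\mathbb E[t_p^2]\,t_p\big).
$$
Circulant matrices commute, so $\mathbb E[\lambda_{p+d}t_p]=\sqrt T R_d$. Therefore
$$
\mathbb E[y\Psi_V]=g_3T^{3/2}\sum_dR_d^3,\qquad \mathbb E\Psi_V^2\le6A^3/P.
$$
By hypercontractivity, $(y-\hat y)\Psi_V$ has variance at most $K$. The correction $\mathbb E[\hat y\Psi_V]$ is known to the learner.

Take a net of the orthonormal frames with Frobenius radius $\delta\sqrt k$ and at most $(3/\delta)^{kD}$ elements. With $KkD$ fresh samples, the median-of-means estimator determines $\sum_dR_d^3$ to within $\delta$ at every point of the net, with probability tending to one.

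The point closest to $U$ has $R_0\ge1-\delta^2/2$, and hence $\sum_dR_d^3\ge1-3\delta^2$. The point with the largest estimate therefore has
$$
\gamma(V)\ge\sum_dR_d^3\ge1-3\delta^2-2\delta>0.99.\qquad∎
$$

## E Online SGD and the two spectra

**Proof of Result 3.4.** Fix $\alpha\le\kappa k\Lambda$ and a small step $h$ that divides $\alpha$. Split the samples into batches of size $\lfloor hD\rfloor$. On batch $j$, add up the single-sample SGD updates, all evaluated at the current weights with rate $\eta(jh)$. This is a first-order algorithm with a bounded number of products.

As $D\to\infty$, the law of large numbers gives a deterministic recursion for the order parameters. The terms linear in the update give $h$ times the drift in the ODEs. The products of a sample's update with itself give $h$ times the $\eta^2$ term. The products between different samples give $\mathcal O(h^2)$, locally uniformly in the order parameters.

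The recursion is thus a consistent Euler scheme. The ODEs are locally Lipschitz, and their solutions do not blow up because $g$ and $g'$ are bounded. Hence the recursion converges to the solution as $h\to0$. The alignment and the error are continuous functions of the order parameters, so the bounds of Result 3.1 pass to the limit. ∎

**Proof of Result 4.1.** Here $\hat S(\phi)=1-c$ for $\phi\ne0$, and $\hat S(0)=1-c+cP$. Conditions (S1) and (S2) hold with $s\equiv1$, $A=2$, and $S'=(1-c)I$. Condition (S3) holds by hypothesis, for large $k_0$. Since $m(\theta)\asymp c+\theta$, we obtain $\Lambda\asymp1/(c+1/k)$. Result 3.2 applies. ∎

**Proof of Result 4.2.** The normalizing constant of $\hat S$ is of order one, so (S1) holds with $s(\theta)=(\pi/\theta)^\beta$. Since $\|S\|_{\rm op}\asymp P^\beta$, condition (S3) holds for large $k_0$.

For $1\le d\le P/2$, split $S_{0,d}=P^{-1}\sum_\phi\hat S(\phi)\cos(d\phi)$ at $|\phi|=1/d$. The low frequencies contribute $\mathcal O(d^{\beta-1})$. So do the high frequencies, by summation by parts, because $\hat S$ is monotone and the partial sums of $\cos(d\phi)$ are $\mathcal O(P/d)$. Thus $\sum_d|S_{0,d}|^3$ is bounded for $\beta<2/3$, and (S2) holds with $c=0$.

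Finally, $m(\theta)\asymp\theta^{1-\beta}$, so $s(\theta)^2m(\theta)\asymp\theta^{1-3\beta}$ and $\Lambda\asymp\max(1,k^{1-3\beta})$. Result 3.2 applies. ∎
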